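# Fuzzy histograms that do not depend upon the origin of the partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A histogram computed on uniform fuzzy partitions of the real line can be made independent of the origin, provided that the cells may overlap without bound. We find the exact price of this property. With bin width $h$, such an estimator adds at least $2h^2$ to the variance of the sample, and at least $8h^2/3$ if the membership functions are symmetric and unimodal. Each bound is attained by exactly one pair of centered membership functions. If the variance added by the origin-averaged estimate must be smaller by $\eta h^2$, the least worst-case $L^1$ effect of the origin has exact order $\eta^6$ in the first case and $\eta^8$ in the second, as $\eta\to0$.

*Key words:* Fuzzy histogram; Density estimation; Bin origin; Characteristic function; Extremal problem.

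## 1 Introduction

To draw a histogram, one chooses a bin width $h$ and an origin $t$. The width sets the resolution. The origin has no statistical meaning, yet it can change the picture considerably (Simonoff and Udina, 1997). Scott (1985) weakens its effect by averaging over several origins. Loquin and Strauss (2008) weaken it by using two fuzzy partitions with nodes $t+kh$. The first, $(A_k)$, shares each observation among the cells, and the second, $(B_k)$, interpolates the counts:
$$Acc_k=\sum_{i=1}^n\mu_{A_k}(X_i),\qquad f^t_{nh}(x)=\frac1{nh}\sum_k Acc_k\,\mu_{B_k}(x).\tag{1}$$
They regard robustness to the choice of partition as the main benefit of this estimator. We ask *how fuzzy the partitions must be for the origin to have no effect at all*.

We measure fuzziness by the *blur* $v$, the sum of the variances of the two membership functions, in units of $h^2$. The blur governs the bias, and hence the number of cells needed for a given resolution.

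Part of the answer is known from other fields. Exact invariance amounts to the absence of aliasing, and band-limited functions achieve it (Simoncelli et al., 1992), whereas compactly supported ones cannot (Peskin, 2002). Bohman (1960) found the least variance of a band-limited probability density; see also Ehm et al. (2004). Vatedka et al. (2015) used such densities to satisfy a discrete form of the same invariance condition in secure communication. These results provide a construction with blur $2$. However, invariance does not force band limitation, or even continuity, and we know of no earlier sharp bound without a restriction on the spectra.

We prove that $v\ge2$ for every invariant pair of uniform partitions of the line, and that $v\ge8/3$ for symmetric unimodal memberships. We identify the cases of equality. Below these thresholds, we find the exact order of the least dependence on the origin, both in the worst case and in mean square.

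Section 2 introduces the partitions and section 3 the measures of sensitivity. The thresholds are obtained in section 4, and the behavior below them in section 5.

## 2 Preliminary concepts

**Definition 1** *A generator is a measurable function $K:\mathbb R\to[0,1]$ such that $\sum_{k\in\mathbb Z}K(x-k)=1$ for all $x$. It is then a probability density, which we require to have mean zero and finite variance. It generates the uniform fuzzy partition with membership functions $K((x-t)/h-k)$, $k\in\mathbb Z$. A generator is monotone if it is even and nonincreasing on $[0,\infty)$.*

The partitions of Loquin and Strauss come from the monotone generators that vanish outside $(-1,1)$. We allow wider cells, whose height may then be less than one.

We treat two cases together: $\rho=0$ refers to arbitrary generators and $\rho=1$ to monotone ones. Put
$$\gamma=1+\rho/3,\qquad r=3+\rho .$$
Let $\mathcal P_0$ be the set of centered probability laws with finite variance, and $\mathcal P_1$ the subset of symmetric unimodal laws (an atom at $0$ is allowed). Transforms are defined by $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi x}dx$, and likewise for laws. The letters $c,C$ denote positive absolute constants, and $|E|$ is the Lebesgue measure of a set $E$.

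We use the following classical facts.

**Proposition 1**

1. *$\mathcal P_\rho$ is closed under scaling, convolution, and weak limits of sequences with bounded variances.*
2. *If a law in $\mathcal P_\rho$ has transform $F$ and variance $\sigma^2$, then the $\rho$-th derivative of $\xi^\rho\operatorname{Re}F(\xi)$ is the transform of a symmetric law with variance $(1+2\rho)\sigma^2$. Moreover, $F$ is of class $C^{r-1}$ away from $0$.*
3. *If $\psi$ is continuous and integrable and $\hat\psi$ has compact support, then for all $x$ and all $b>0$,*
$$b^{-1}\sum_k\psi(x+k/b)=\sum_l\hat\psi(lb)e^{2\pi ilbx}.$$
4. *A continuous function in $L^2$ whose transform is supported in $[-\frac12,\frac12]$ is determined by its values and first derivatives on any translate of $2\mathbb Z$.*

For $\rho=1$, points (1) and (2) follow from the theorems of Wintner and Khinchin (Dharmadhikari and Joag-Dev, 1988, chapter 1). For a smooth density $K$, the law in (2) has density $(K(x)+K(-x))/2$ if $\rho=0$, and $-xK'(x)$ if $\rho=1$. Point (3) is Poisson's formula, and point (4) is derivative sampling (Jagerman and Fogel, 1956).

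The extremal generators will be Bohman's density and a moving average of it:
$$K_0^*(x)=\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2},\qquad K_1^*(x)=\frac12\int_{x-1}^{x+1}K_0^*(y)\,dy .$$
Their transforms vanish for $|\xi|\ge\frac12$. For $|\xi|\le\frac12$, with $\omega=\pi(1-2|\xi|)$, they are
$$F_0^*(\xi)=\frac{\sin\omega-\omega\cos\omega}{\pi},\qquad F_1^*(\xi)=\frac{\sin2\pi\xi}{2\pi\xi}\,F_0^*(\xi).$$
Thus $F^*_\rho$ is positive on $(-\frac12,\frac12)$ and vanishes to order $r$ at the endpoints. The density $K^*_\rho$ has variance $\gamma$, and it is a generator by Poisson's formula. Finally, $K_1^*$ is monotone, because
$$(K_1^*)'(x)=-\frac{16\sin^2(\pi x/2)}{\pi^2x(x^2-4)^2}.$$
Table 1 compares these generators with the usual ones.

## 3 Origin sensitivity of the fuzzy histogram

Let $K_A$ and $K_B$ be generators, with transforms $F_A,F_B$ and variances $\sigma_A^2,\sigma_B^2$. With $u_i=(X_i-t)/h$, estimator (1) reads
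$$f^t_{nh}(x)=\frac1{nh}\sum_{i=1}^n g_{u_i}\Big(\frac{x-X_i}h\Big),\qquad g_u(z)=\sum_kK_A(u-k)K_B(z+u-k).$$
Each $g_u$ is a density bounded by $1$, and $g_{u+1}=g_u$. Averaging over the origin gives the kernel estimator with kernel $\kappa=\int_0^1g_u\,du$. This kernel is centered and has variance $\sigma_A^2+\sigma_B^2$.

**Definition 2** *The blur, the worst-case sensitivity and the mean squared sensitivity of the pair $(K_A,K_B)$ are*
$$v=\sigma_A^2+\sigma_B^2,\qquad \Delta=\sup_{u,u'}\|g_u-g_{u'}\|_1,\qquad S=\int_0^1\|g_u-\kappa\|_2^2\,du .$$
*The pair is origin-free if $\Delta=0$.*

These quantities have direct meanings. The origin-averaged estimate adds $vh^2$ to the variance of the sample. The number $\Delta$ is the supremum of $\|f^t_{nh}-f^{t'}_{nh}\|_1$ over all samples and origins. For independent observations with a density $f\in L^2$, the integrated variance of (1), averaged over the origin, equals $(\|\kappa\|_2^2+S)/(nh)+O(1/n)$. So $S$ measures the variance caused by fixing an origin.

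**Proposition 2**

1. *For all $\xi$ and all integers $j\ne0$, $|F_A(\xi+j)F_B(\xi)|\le\Delta$. Moreover,*
$$S=\sum_{j\ne0}\int|F_A(\xi+j)F_B(\xi)|^2d\xi .$$
2. *The pair $(K_\rho^*,K_\rho^*)$ is origin-free. No pair containing a compactly supported generator is origin-free.*
3. *If both generators are monotone and vanish outside $(-1,1)$, then $\Delta\ge1/3$.*

*Proof.* Point (1) is the usual aliasing computation. Unfolding the sum over $k$ gives
$$\int_0^1\hat g_u(\xi)e^{2\pi iju}du=\overline{F_A(\xi+j)}\,F_B(\xi).\tag{2}$$
For $j\ne0$ we may replace $\hat g_u$ by $\hat g_u-\hat g_0$, which gives the inequality. Parseval's identity gives the formula for $S$.

For (2), the transform of $u\mapsto K^*_\rho(u)K^*_\rho(z+u)$ is continuous and supported in $[-1,1]$. By Poisson's formula, $g_u(z)$ does not depend on $u$. If one generator has compact support, its transform has isolated zeros. Then $\Delta=0$ would force the other transform to vanish identically.

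For (3), we have $g_0=K_B$ and $g_{1/2}(z)=\frac12K_B(z+\frac12)+\frac12K_B(z-\frac12)$. Let $m=\int_{-1/2}^{1/2}K_B$. Comparing the masses of these two densities on $\{|z|\le\frac12\}$ and on $\{|z|>1\}$ gives $\Delta\ge\max(2m-1,1-m)\ge1/3$. ∎

Origin-free generators can be irregular. Take $K_A(x)=\frac12K_0^*(x/2)$ and $K_B(x)=K_A(x)(1+\operatorname{sgn}\cos\pi x)$. By Poisson's formula with $b=\frac12$, the sums $\sum_k(-1)^kK_A(u-k)$ and $\sum_k(-1)^kK_A(u-k)K_A(z+u-k)$ vanish. Hence $K_B$ is a generator and the pair is origin-free, although $K_B$ has jumps.

## 4 Least blur of an origin-free histogram

In this section we consider two laws, with transforms $F_A,F_B$ and variances $\sigma_A^2,\sigma_B^2$, and we bound $v=\sigma_A^2+\sigma_B^2$ under two assumptions.

**Assumption 1** *Both laws belong to $\mathcal P_\rho$.*

**Assumption 2** *$F_A(\xi+j)F_B(\xi)=0$ for all real $\xi$ and all integers $j\ne0$.*

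We first bound a variance in terms of the transform along an arithmetic progression. We then find a suitable progression for each of the two laws.

**Variance bounding**

Quadrature formulas are a standard tool for Bohman's problem (see Gorbachev and Ivanov, 2017). We apply one after a smoothing step that removes the high frequencies at a known cost.

Consider a law in $\mathcal P_\rho$ with transform $F$ and variance $\sigma^2$. For $T>0$, put
$$F_T(\xi)=F(\xi)F^*_\rho\Big(\frac{\xi}{2T}\Big),\qquad H(\xi)=\xi^\rho\operatorname{Re}F_T(\xi),\qquad \phi=H^{(\rho)}.\tag{3}$$
The function $F_T$ vanishes for $|\xi|\ge T$. It is the transform of a law in $\mathcal P_\rho$ with variance $\sigma^2+\gamma/(4T^2)$. If $F$ already has compact support, we also allow $T=\infty$ and $F_T=F$.

**Lemma 1** *Let $b>0$, $x_0=(1+\rho)/(2b)$ and $\zeta=(-1)^{1+\rho}$. Then*
$$(1+2\rho)\Big(\sigma^2+\frac\gamma{4T^2}-\frac\gamma{4b^2}\Big)\ \ge\ \sum_{l\ge1}\zeta^l\Big[\frac{\phi''(lb)}{2\pi^2}+2x_0^2\,\phi(lb)\Big].\tag{4}$$

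*Proof.* By Proposition 1(2), $\phi$ is the transform of a smooth even density $q$, and $q(0)=0$ if $\rho=1$. Therefore $\psi(x)=(x^2-x_0^2)q(x)$ is nonnegative at every point of $x_0+\mathbb Z/b$. It is integrable, with transform $\hat\psi=-\phi''/(4\pi^2)-x_0^2\phi$. Poisson's formula gives
$$0\le b^{-1}\sum_k\psi(x_0+k/b)=\hat\psi(0)+2\sum_{l\ge1}\zeta^l\hat\psi(lb).$$
The left side of (4) is $\hat\psi(0)$. ∎

Let $Z(F)$ be the set of nonzero points where $F,F',\dots,F^{(r-1)}$ all vanish. This set is closed and avoids a neighborhood of $0$. Since $\phi''=H^{(r-1)}$, Lemma 1 shows that
$$\sigma^2\ge\frac\gamma{4b^2}-\frac\gamma{4T^2}\qquad\text{if } lb\in Z(F)\text{ for every integer } 1\le l<T/b.\tag{5}$$
We shall also use the inequality
$$\frac{1-9s^2}{(1-2\epsilon s)^2}>1+4\epsilon s\qquad\Big(0<s\le\frac16,\ \epsilon=\pm1\Big).\tag{6}$$
It holds because $(1-2\epsilon s)^2(1+4\epsilon s)=1-12s^2+16\epsilon s^3$ and $16s<3$.

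**Blur bounding**

If $\xi\notin Z(F_A)$, Taylor's formula shows that $F_A$ has no zero in a punctured neighborhood of $\xi$. By Assumption 2, $F_B$ then vanishes near $\xi+j$ for every $j\ne0$. The same holds with $A$ and $B$ exchanged. In particular, both transforms vanish near $1$.

Let $a\in(0,1)$ be the smallest positive point of $Z(F_A)\cup Z(F_B)$. By symmetry, we may suppose that $a\in Z(F_A)$. Applying the preceding observation to every $\xi\in(-a,a)$, we get
$$[j-a,j+a]\subset Z(F_A)\cap Z(F_B)\qquad\text{for all } j\ge1.\tag{7}$$
Hence $a\le1-a$. Write $a=\frac12-s$ with $s\ge0$. We apply (5) to $F_A$ with $b=\frac12-s$, and to $F_B$ with $b=\frac12+s$. In each case, $b$ itself belongs to the required set.

*Case $s>1/6$.* Take $T=2b$, so that only $l=1$ occurs. As $a<1/3$,
$$v\ge\frac{3\gamma}{16}\Big(\frac1{a^2}+\frac1{(1-a)^2}\Big)\ge\frac{135}{64}\gamma>2\gamma .$$

*Case $0<s\le1/6$.* Take $T=b/(3s)$, and let $2\le l<1/(3s)$. If $l$ is even, $lb$ is at distance $ls<1/3\le a$ from the positive integer $l/2$. If $l$ is odd, $lb$ is at distance $\frac12-ls\le a$ from one of the positive integers $(l\pm1)/2$. By (7), inequality (5) applies. Together with (6), it gives
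$$\sigma_A^2>\gamma(1+4s),\qquad \sigma_B^2>\gamma(1-4s),$$
so that $v>2\gamma$.

*Case $s=0$.* By (7), both transforms are supported in $[-\frac12,\frac12]$. Taking $T=\infty$ gives $\sigma_A^2\ge\gamma$ and $\sigma_B^2\ge\gamma$.

**Equality case**

If $v=2\gamma$, then $s=0$ and both variances equal $\gamma$. Let $K$ be the smooth density of either law. Put $Q=K$ if $\rho=0$, and $Q=-xK'$ if $\rho=1$.

Equality holds in the proof of Lemma 1 with $b=\frac12$. So $Q$ vanishes on $x_0+2\mathbb Z$, except at $\pm x_0$. Since $Q\ge0$, its derivative vanishes at the same points. Poisson's formula for $Q$ and for $xQ$ then gives $Q(\pm x_0)=1/4$.

The values and first derivatives of $(x^2-x_0^2)Q(x)$ on $x_0+2\mathbb Z$ are thus prescribed. By Proposition 1(4), there is only one possible $Q$, and hence only one possible $K$. It must be $K^*_\rho$.

**Conclusion**

Together with Proposition 2, these arguments prove our first result.

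**Theorem 1** *Under Assumptions 1 and 2, $v\ge2\gamma$, with equality if and only if both laws have density $K_\rho^*$. In particular:*

1. *the least blur of an origin-free pair of generators is $2$, attained only when $K_A=K_B=K_0^*$ almost everywhere;*
2. *the least blur of an origin-free pair of monotone generators is $8/3$, attained only when $K_A=K_B=K_1^*$ almost everywhere.*

An origin-free histogram is a kernel estimator. If $f,f''\in L^2$, its asymptotic integrated mean squared error is therefore
$$AIMSE=\frac{v^2h^4}{4}\int f''(x)^2dx+\frac{\|\kappa\|_2^2}{nh}.$$
Theorem 1 gives the least bias term at a given bin width. The extremal pairs lose little accuracy at the optimal width: from Table 1, their efficiencies $3/(5\sqrt{5v}\,\|\kappa\|_2^2)$ relative to the Epanechnikov kernel are about $0.91$ and $0.92$.

The theorem also settles the multivariate problem on the cubic grid. It solves the scalar form of the secrecy problem mentioned in the introduction up to an additive constant.

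**Corollary 1**

1. *For generators on $\mathbb R^d$ with nodes $\mathbb Z^d$, not necessarily of product form, an origin-free pair has blur at least $2$ in each coordinate. Products of $K_0^*$ attain all these bounds.*
2. *Let $m\ge2$ be an integer. Let $U,V$ be independent integer-valued variables with finite variances, such that $U\bmod m$ is uniform and independent of $U+V$. Then $\operatorname{Var}(U+V)\ge2m^2-2$, and the value $2m^2$ is attainable.*

*Proof.* Identity (2) holds in $\mathbb R^d$. Restricting it to a coordinate axis gives Assumption 2 for the marginal laws, which proves (1).

For (2), the transforms of the centered versions of $U/m$ and $V/m$ satisfy the identity of Assumption 2 for $0<|j|<m$. Multiplying both by $F_0^*(\xi/m)$ extends it to all $j\ne0$, and adds $2/m^2$ to $v$. Theorem 1 gives the bound. For attainment, give both variables the law $K_0^*(k/m)/m$, $k\in\mathbb Z$, following the sampling construction of Vatedka et al. (2015). The transform of $U/m$ is then $\sum_lF_0^*(\xi+lm)$, which gives the required independence and $\operatorname{Var}U=m^2$. ∎

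## 5 Least sensitivity at a smaller blur

For $1/6\le v_0<2\gamma$, let $\Delta_\rho(v_0)$ and $S_\rho(v_0)$ be the infima of $\Delta$ and $S$ over the pairs of generators with blur at most $v_0$, the generators being monotone if $\rho=1$. The crisp pair has blur $1/6$, so such pairs exist.

**Upper bounding**

Put $\eta=2\gamma-v_0$. We show that
$$\Delta_\rho(v_0)\le C\eta^{2r},\qquad S_\rho(v_0)\le C\eta^{4r+1}.\tag{8}$$
If $\eta>1/2$, the crisp pair suffices. Otherwise, take both generators equal to $K(x)=(1+\eta)K_\rho^*((1+\eta)x)$, which is a generator by Poisson's formula. The blur is $2\gamma/(1+\eta)^2<v_0$.

Among the terms $j\ne0$ in (2), only $j=\pm1$ survive. Each is a $C^2$ function $\chi$ supported on an interval of length $\eta$, with $|\chi|\le C\eta^{2r}$ and $|\chi''|\le C\eta^{2r-2}$. Hence $S\le C\eta^{4r+1}$. The inverse transform of $\chi$ is bounded by $C\eta^{2r+1}\min(1,(\eta z)^{-2})$, so $\Delta\le C\eta^{2r}$. This proves (8).

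Compactly supported generators achieve the same orders. Let $\Lambda(x)=(1-|x|)_+$, and put
$$K_R(x)=K(x)\Lambda(x/R),\qquad p(x)=1-\sum_kK_R(x-k),\qquad \tau=\|p\|_\infty+\|p'\|_\infty .$$
Since $K$ and $K'$ are $O(x^{-4})$, we have $\tau\to0$ as $R\to\infty$. For large $R$, the function $(1-\tau)(K_R+p\Lambda)+\tau\Lambda$ is a compactly supported generator. It is monotone if $K$ is, because $(p\Lambda)'\le\tau$ on $(0,1)$. Its variance tends to that of $K$, and using it changes each $g_u$ by at most $8\tau$ in $L^1$. As $g_u\le1$, both sensitivities converge to those of $(K,K)$.

**Lower bounding**

We prove that, for every $\eta>0$,
$$\Delta\le\eta^{2r}\ \text{ or }\ S\le\eta^{4r+1}\quad\Longrightarrow\quad v\ge2\gamma-C\eta .\tag{9}$$
We may assume that $v\le2\gamma$ and that $\eta$ is below a small absolute constant, in particular $\eta\le10^{-3}$. The transforms need no longer have exact zeros, so we work with the set where they are small. Put $\delta=\eta^r$ and
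$$N=\Big\{y\in[0,\tfrac12]:\ \min\big(|F_A(\tfrac12-y)|,|F_B(\tfrac12-y)|\big)\le\delta\Big\}.$$

For $\eta$ small enough, $N\subset[0,0.01]$. Otherwise, take a sequence of counterexamples with $\eta\to0$. Their variances are bounded, so along a subsequence both laws converge weakly and their transforms converge locally uniformly. By Proposition 2(1) and Fatou's lemma, the limits satisfy Assumptions 1 and 2 and have $v\le2\gamma$. By Theorem 1, both limit transforms equal $F_\rho^*$. This is a contradiction, since $F_\rho^*$ is positive on $[0,0.49]$.

Let $D(\xi)$ be the distance from $\xi$ to $\frac12+\mathbb Z$, and put $\Omega=\{\xi>\frac12:D(\xi)\notin N\}$. If $\xi\in\Omega$ and $j\ge1$ is a nearest integer to $\xi$, then $|F_B(\xi-j)|>\delta$. By Proposition 2(1), the first hypothesis of (9) gives $|F_A|\le\delta$ on $\Omega$, and the second gives $\int_\Omega|F_A|^2\le\delta^2\eta$. In both cases,
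$$\int_Y|F_A|^2\le\delta^2\max(|Y|,\eta)\qquad\text{for every measurable }Y\subset\Omega.\tag{10}$$
The same holds for $F_B$.

Let $s_0$ be the smallest $s\ge10\eta$ such that $|N\cap[s,\frac12]|\le\eta$, and put $N'=N\cap[s_0,\frac12]$. Note that $s_0\le0.01$. Call a point $y>0$ *clean* if $ly\notin N$ for every odd $l\ge3$.

**Lemma 2** *Let $s_0\le s\le0.01$ and $I=[s,s+w]$, with $w\le s/3$. Fix $\epsilon=\pm1$ and write $b_y=\frac12-\epsilon y$. Let $E\subset I$ be a set of clean points, of measure $\mu\in(0,\eta]$, such that $\int_E|F_A(b_y)|^2dy\le\delta^2\eta$. Then*
$$\sigma_A^2\ge\gamma(1+4\epsilon s)-C_0\big(w+\eta(\eta/\mu)^4\big),$$
*where $C_0$ is an absolute constant. The same holds for $B$.*

*Proof.* Use (3) with $F=F_A$ and $T=b_s/(3s)$. The variances involved are bounded, so $|\phi'|,|\phi''|\le C$. We shall bound the right side of (4) at a suitable point $b=b_y$ with $y\in I$.

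We use the mean value theorem for divided differences in the following form. If a real $C^m$ function is at most $\beta$ in absolute value at $m+1$ points with mutual distances at least $\alpha$, then its $m$-th derivative is at most $C\beta/\alpha^m$ in absolute value somewhere between them ($m\le3$).

Call $l\ge2$ *active* if $lb_y<T$ for some $y\in I$. The other integers $l\ge2$ contribute nothing to (4). An active $l$ satisfies $l\le1.01/(3s)$, so $l\le C/\eta$ and $ly\le0.45$ for all $y\in I$. Therefore
$$D(lb_y)=\tfrac12-ly\ge0.05\ \ (l\text{ even}),\qquad D(lb_y)=ly\ge3s_0\ \ (l\text{ odd}).\tag{11}$$

*The terms $\phi''(lb)$.* By (11), $lb_y\in\Omega$ when $y\in E$ and $l$ is active. From (10) and the hypothesis,
$$\int_E|F_T(lb_y)|^2dy\le\delta^2\eta\qquad\text{for every }l\ge1 .$$
The function $\sum_{l\ge1}l^{-2}|F_T(lb_y)|$ thus has norm at most $2\delta\sqrt\eta$ in $L^2(E)$. By Chebyshev's inequality, it is at most $\beta=4\delta\sqrt{\eta/\mu}$ on a subset of measure at least $\mu/2$. Choose $r$ points of this subset with mutual distances at least $\mu/16$.

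Put $\Psi(b)=\sum_{l\ge1}\zeta^ll^{1-r}H(lb)$. At the chosen points, $|\Psi(b_y)|\le\beta$, because $1-r+\rho=-2$. Hence there is $b=b_y$, with $y\in I$, such that
$$\Big|\sum_{l\ge1}\zeta^l\phi''(lb)\Big|=|\Psi^{(r-1)}(b)|\le C\beta/\mu^{r-1}\le C\eta(\eta/\mu)^4 .$$
We fix this $b$.

*The term $\phi(b)$.* At the chosen points we also have $|H(b_y)|\le\beta$. So $|\phi|\le C\beta/\mu^\rho$ somewhere between them. Since $\phi'$ is bounded,
$$|\phi(b)|\le C\big(w+\eta(\eta/\mu)^4\big).$$

*The terms $\phi(lb)$ with $l$ active.* Let $J=[lb-10\eta,lb+10\eta]$. By (11), $D\ge s_0$ on $J$. There $D$ has slope $\pm1$ and takes each value at most twice, so $|J\setminus\Omega|\le2|N'|\le2\eta$. By (10), $|F_A|\le2\delta$ on a subset of $J$ of measure at least $13\eta$.

This subset contains three points with mutual distances at least $\eta$. At these points, $|H|\le Cl^\rho\delta\le C\eta^3$. Hence $|\phi|\le C\eta^2$ at some point of $J$, and $|\phi'|\le C\eta$ at some point of $J$. As $\phi''$ is bounded, $|\phi|\le C\eta^2$ throughout $J$. The active terms therefore sum to at most $C\eta$.

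Inserting the three bounds into (4), and using $|b-b_s|\le w$, we obtain
$$\sigma_A^2\ge\frac{\gamma(1-9s^2)}{4b_s^2}-C\big(w+\eta(\eta/\mu)^4\big).$$
Inequality (6) completes the proof. ∎

We apply the lemma twice. The first application limits the possible loss in both variances, and the second finds a matching gain in one of them.

*First application.* Take $I=[s_0,s_0+3\eta]$ and $\epsilon=-1$. The points of $I$ that have a positive integer multiple in $N$ form a set of measure at most
$$\sum_{l\ge1}\frac{|N\cap lI|}{l}=\int_{N'}\ \sum_{l:\,u\in lI}\frac1l\ du\le\frac43\eta .$$
Indeed, the integers in the inner sum lie in $[l_0,4l_0/3]$, where $l_0$ is the least of them. So $I$ contains a set of measure $\eta$ made of clean points outside $N$. For these points, $\frac12+y\in\Omega$. By (10) and Lemma 2,
$$\min(\sigma_A^2,\sigma_B^2)\ge\gamma(1-4s_0)-C\eta .\tag{12}$$
If $s_0=10\eta$, this proves (9).

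*Second application.* Suppose now that $s_0>10\eta$, so that $|N'|=\eta$. Let $E_0$ be the set of clean points of $N'$. For $y\in N'$, the largest odd multiple of $y$ that belongs to $N$ is clean. Thus $N'$ is covered by the sets $E_0/l$, and
$$\eta\le\sum_{l\ge1}\frac{|E_0\cap[ls_0,\infty)|}{l}\le\int_{E_0}\Big(1+\log\frac u{s_0}\Big)du.\tag{13}$$

Let $\theta=\min(1/3,1/C_0)$. For $k\ge0$, put $s_k=s_0-\eta+\eta(1+\theta)^k$ and $I_k=[s_k,s_{k+1}]$. The length of $I_k$ is $\theta\eta(1+\theta)^k\le s_k/3$, and $1+\log(u/s_0)\le k+2$ on $I_k$. Since $\sum_{k\ge0}(k+2)^{-2}<1$, inequality (13) yields an index $k$ with
$$|E_0\cap I_k|\ge\eta(k+2)^{-3}.$$
In particular, $s_k\le0.01$.

On at least half of this set, the same transform, say $F_A$, satisfies $|F_A(\frac12-y)|\le\delta$. Lemma 2, with $\epsilon=1$ and $\mu=\frac12\eta(k+2)^{-3}$, gives
$$\sigma_A^2\ge\gamma(1+4s_0)+\eta\Big[(4\gamma-1)(1+\theta)^k-4\gamma-16C_0(k+2)^{12}\Big].$$
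The bracket is bounded below uniformly in $k$. Adding the bound (12) for $\sigma_B^2$ proves (9).

**Conclusion**

Statements (8) and (9) give our second result.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for arbitrary generators and $1/6\le v_0<2$,*
$$c\le\frac{\Delta_0(v_0)}{(2-v_0)^{6}}\le C,\qquad c\le\frac{S_0(v_0)}{(2-v_0)^{13}}\le C,$$
*and, for monotone generators and $1/6\le v_0<8/3$,*
$$c\le\frac{\Delta_1(v_0)}{(8/3-v_0)^{8}}\le C,\qquad c\le\frac{S_1(v_0)}{(8/3-v_0)^{17}}\le C.$$
*The same bounds hold if the infima are restricted to compactly supported generators, with no common bound on their supports.*

## 6 Conclusion

For uniform fuzzy partitions of the line, the origin can be eliminated exactly when a blur of $2$ is allowed, or $8/3$ with symmetric unimodal memberships. Using different partitions for counting and for interpolation does not lower these thresholds. Below them some dependence on the origin always remains, but it can be made to vanish to a high order as the threshold is approached. By contrast, the original partitions, in which each point meets at most two cells, always have worst-case sensitivity at least $1/3$.

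The constant $c$ in Theorem 2 comes from a compactness argument and is not explicit. We have not determined the least sensitivity for a prescribed overlap, nor the least blur on multivariate lattices other than the cubic one.

## References

- Bohman, H., 1960. Approximate Fourier analysis of distribution functions. *Arkiv för Matematik* 4, 99–157.
- Dharmadhikari, S., Joag-Dev, K., 1988. *Unimodality, Convexity, and Applications*. Academic Press.
- Ehm, W., Gneiting, T., Richards, D., 2004. Convolution roots of radial positive definite functions with compact support. *Transactions of the American Mathematical Society* 356, 4655–4685.
- Gorbachev, D. V., Ivanov, V. I., 2017. Bohman extremal problem for the Dunkl transform. *Proceedings of the Steklov Institute of Mathematics* 297, Supplement 1.
- Jagerman, D. L., Fogel, L. J., 1956. Some general aspects of the sampling theorem. *IRE Transactions on Information Theory* 2, 139–146.
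- Loquin, K., Strauss, O., 2008. Histogram density estimators based upon a fuzzy partition. *Statistics and Probability Letters* 78 (13), 1863–1868.
- Peskin, C. S., 2002. The immersed boundary method. *Acta Numerica* 11, 479–517.
- Scott, D. W., 1985. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *The Annals of Statistics* 13 (3), 1024–1040.
- Simoncelli, E. P., Freeman, W. T., Adelson, E. H., Heeger, D. J., 1992. Shiftable multiscale transforms. *IEEE Transactions on Information Theory* 38, 587–607.
- Simonoff, J. S., Udina, F., 1997. Measuring the stability of histogram appearance when the anchor position is changed. *Computational Statistics and Data Analysis* 23, 335–353.
- Vatedka, S., Kashyap, N., Thangaraj, A., 2015. Secure compute-and-forward in a bidirectional relay. *IEEE Transactions on Information Theory* 61, 2531–2556.

**Table 1.** Blur, mean squared sensitivity and kernel norm when $K_A=K_B$. Decimal values are rounded and are not used in the proofs.

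| | Crisp | Cosine | Triangular | $K_0^*$ | $K_1^*$ |
|---|---|---|---|---|---|
| $v$ | $1/6$ | $0.261$ | $1/3$ | $2$ | $8/3$ |
| $S$ | $1/3$ | $0.053$ | $0.021$ | $0$ | $0$ |
| $\int\kappa^2$ | $2/3$ | $0.541$ | $0.479$ | $0.208$ | $0.178$ |
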